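# Consistent Admissions Rules with Low Instability and Variability Admit Nearly Stable Matchings

Claude

*Autonomous unpublished manuscript*

## Abstract

Programs that admit teams or balanced cohorts treat applicants as complements, and a market of such programs may have no stable matching. Dong, Garg, and Dean (2026) describe an admissions rule by its *instability* $d$, which counts the decisions that one newcomer can change, and its *variability* $m$, which counts the applicants exposed to such a change. We count changes in both directions, and show that the product $md$ controls the distance from stability.

Every finite market of consistent rules, meaning rules unaffected by the removal of rejected applicants, has a matching that is stable apart from at most $2\sum_s m_sd_s$ decisions, summed over programs $s$. Seats filled beyond capacity count among these exceptions. The bound does not depend on capacities, the number of students, or their preferences. It is nearly tight: for all $d\ge3$ and $m\ge2d$, there is a market of two consistent, capacity-filling programs in which every matching has $\Omega(md/\log^{12}d)$ exceptions. Under a weaker, pairwise measure, substitutable capacity-filling programs contribute nothing to the bound.

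## 1 Introduction

Centralized admissions systems aim for a stable matching, in which each program enrolls the class it would choose from all the students who want to attend. Such a matching exists when programs view applicants as substitutes. Many goals for the composition of a class violate this condition. A conservatory that forms quartets, for instance, wants a violist only if a cellist also applies.

Dong, Garg, and Dean (2026) measure these violations in their study of admissions prediction. They prove that a rule which fills a fixed capacity is substitutable exactly when it is 1-unstable. They also show that team formation gives larger values of instability, such as 7 for quartets. Their analysis treats one program at a time. In a market, each program's pool is determined by the decisions of the others, so outcomes can be forecast only if there is a forecast that reproduces itself. This raises a basic question: what remains of stable matching above the first level of their hierarchy?

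We answer this question using their two parameters, with variability extended to count every kind of changed decision. We make three contributions.

**(1)** Any finite market of consistent rules has a matching that disagrees with the programs' choices on at most $2\sum_s m_sd_s$ decisions (Theorem 1).

**(2)** The product $md$ is necessary, up to a polylogarithmic factor in $d$, whenever $d\ge3$ and $m\ge2d$ (Theorem 2).

**(3)** Substitutable capacity-filling programs can be kept exactly stable, with the remaining consistent programs nearly pairwise stable (Theorem 3).

We discuss earlier work in §2, set up the model in §3, and state the results in §4. We apply them to teams and balanced cohorts in §5 and close with open questions in §6.

## 2 Related Work

**Stability and Substitutability.** Substitutable, consistent choice guarantees a stable matching (Kelso and Crawford 1982; Roth 1984; Aygün and Sönmez 2013). Work on maximal domains studies how far such conditions can be relaxed while keeping exact existence (Hatfield and Kojima 2008; Guiñazú et al. 2026). We bound the failure of existence outside these domains.

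**Complementarities in Large Markets.** The closest general result is due to Che, Kim, and Kojima (2019). They prove existence with finitely many firms, a continuum of workers, and continuous choice. They deduce approximate stability along sequences of finite markets that converge to such an economy. Azevedo and Hatfield (2018) also prove existence in continuum models. Our theorem needs no limit economy. It bounds the *number* of errors in each finite market, independently of the number of students.

**Near-Feasible Matchings.** Scarf's lemma and rounding give matchings that are stable after small changes to the constraints. This has been shown for couples (Nguyen and Vohra 2018), proportionality constraints (Nguyen and Vohra 2019), and knapsack constraints (Nguyen, Nguyen, and Teytelboym 2021). These results use explicit linear descriptions and control each program separately. Ours applies to abstract choice functions and controls the total error. It does not cover couples. Nguyen and Vohra (2024) treat bounded complementarity in markets with prices. Glitzner and Manlove (2026) study almost-stable matchings when all agents have ranked lists.

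**Purification and Isoperimetry.** Sampling from a mixed equilibrium to obtain an approximate pure one is a known method for large games (Kalai 2004; Azrieli and Shmaya 2013). Arnosti (2022) uses a fixed point in independent admission probabilities to model programs that have a single ranking. We combine such a fixed point with an inequality of the type proved by Margulis (1974) and Talagrand (1993). The new step is that the randomness in the fixed point bounds itself.

Our lower bound starts from the Gale–Berlekamp game used by Azrieli and Shmaya. We modify it so that few decisions are sensitive at *every* input. The modification covers a set by a few families of bounded, separated clusters, an idea borrowed from asymptotic dimension (Gromov 1993).

## 3 Model and Setting

### 3.1 Choice Functions

A choice function $\mathcal C$ on a finite set of potential applicants selects a subset $\mathcal C(Z)\subseteq Z$ from each pool $Z$. We write $Z+y$ for $Z\cup\{y\}$.

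**Definition 1.** A choice function $\mathcal C$ is

- *$q$-acceptant* if $|\mathcal C(Z)|=\min\{q,|Z|\}$ for all $Z$;
- *substitutable* if $Z\subseteq Z'$ implies $Z\cap\mathcal C(Z')\subseteq\mathcal C(Z)$;
- *consistent* if $\mathcal C(Z')\subseteq Z\subseteq Z'$ implies $\mathcal C(Z)=\mathcal C(Z')$.

Consistency is mild. It holds whenever a program picks its favorite available class under a strict preference over classes.

### 3.2 Matching Markets

A market has finitely many students and programs. Each student $x$ has a strictly ordered list of programs, all preferred to being unmatched. Each program $s$ has a choice function $\mathcal C_s$ on the students who list it.

A *matching* $\mu$ sends each student to a listed program or to $\varnothing$. We write $\mu(s)$ for the class at $s$. The *demand* for $s$ is
$$D_s(\mu)=\{x: x\text{ lists }s\text{ and }s\succeq_x\mu(x)\}.$$

**Definition 2 (Defect).** The defect of $\mu$ at $s$ is $|\mathcal C_s(D_s(\mu))\,\triangle\,\mu(s)|$. The defect of $\mu$ is the sum of these quantities over programs.

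For consistent rules, defect zero is the usual notion of stability: no program wants to drop students or to block with a group of students. Indeed, if $\mathcal C_s(D_s(\mu))=\mu(s)$, then $s$ chooses $\mu(s)$ from every pool between $\mu(s)$ and $D_s(\mu)$. Otherwise $\mathcal C_s(D_s(\mu))$ itself is a deviation.

In general, the defect is the number of individual decisions that must be overruled to sustain $\mu$. For $q$-acceptant rules it also bounds the total enrollment above capacity.

## 4 Theoretical Analysis

We first define the two parameters and then state our results. All proofs appear in Appendix A.

### 4.1 Instability and Variability

For $y\notin Z$, the incumbents whose decisions change when $y$ applies form the set
$$\Delta(Z,y)=\mathcal C(Z)\,\triangle\,\big(Z\cap\mathcal C(Z+y)\big).$$

**Definition 3 (Instability).** $\mathcal C$ is $d$-unstable if $|\Delta(Z,y)|\le d$ for all $Z$ and $y\notin Z$.

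**Definition 4 (Variability).** The variability of $\mathcal C$ is $\max_Z\big|\bigcup_{y\notin Z}\Delta(Z,y)\big|$.

Definition 3 is that of Dong, Garg, and Dean. Definition 4 agrees with their main definition on its domain, the 1-unstable $q$-acceptant functions.

Their appendix proposes a different extension beyond that domain. It counts only students displaced by an arrival or admitted after a departure. We also count students admitted because of an arrival. This is necessary: Example 1 in §A.8 has instability 3 and variability at most 2 in their extended sense, yet every matching has defect at least $q/2$.

### 4.2 Main Theoretical Results

Throughout, $\mathcal C_s$ is $d_s$-unstable and has variability at most $m_s$.

**Theorem 1 (Nearly Stable Matchings).** *If every choice function is consistent, some matching has defect at most*
$$2\sum_s m_sd_s .$$
*Without consistency, if every list has length at most $L\ge1$, some matching has defect at most $2(L-1)\sum_s m_sd_s$.*

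For bounded $m_s$ and $d_s$, the first bound is a constant number of decisions per program on average, however large the programs are.

The proof uses a forecast that assigns each student an independent admission probability at each program. We choose the forecast to reproduce itself. Uncertain decisions at one program make the pools of other programs uncertain. However, a program facing $T$ units of uncertainty in its pool produces only $\sqrt{mdT}$ units of uncertainty in its decisions. This feedback cannot sustain more than $\sum_s m_sd_s$ units in total.

Capacities can be enforced exactly at a further cost.

**Corollary 1 (Hard Capacities).** *Suppose each $\mathcal C_s$ is consistent and $q_s$-acceptant. Let $E=2\sum_s m_sd_s$. After at most $E$ students are removed, the market has a matching that respects all capacities and has defect at most $E\max_s d_s$.*

One might expect $O(m)$ errors to suffice, since only $m$ applicants are exposed to change in any pool. The next result rules this out.

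**Theorem 2 (Tightness).** *There is a constant $c>0$ with the following property. For all integers $d\ge3$ and $m\ge2d$, there are a capacity $q$ and a market of two programs such that*

1. *both choice functions are consistent, $q$-acceptant, and $d$-unstable, with variability at most $m$;*
2. *every matching has defect at least $c\,md/\log^{12}d$, and also at least $cq$.*

Disjoint copies give the same bound per program in larger markets. The restriction $d\ge3$ is natural, because a consistent, $q$-acceptant, 2-unstable rule is already 1-unstable (Dong, Garg, and Dean 2026, appendix). Together, the two theorems show that $md$ is, up to logarithms, the class size above which the fraction of wrong decisions can always be made small.

Theorem 1 charges every program, including substitutable ones. This charge can be removed if we consider only blocking pairs.

**Definition 5 (Pairwise Defect).** The pairwise defect of $\mu$ at $s$ is the minimum, over classes $K$ with $\mathcal C_s(K)=K$, of
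$$|K\triangle\mu(s)|+\big|\{x\in D_s(\mu)\setminus(K\cup\mu(s)):x\in\mathcal C_s(K+x)\}\big|.$$

The pairwise defect is zero exactly when $s$ wants to keep its class and belongs to no blocking pair. For a consistent rule it is at most the defect, as $K=\mathcal C_s(D_s(\mu))$ shows.

**Theorem 3 (Mixed Markets).** *Partition the programs into $\mathcal S_0$ and $\mathcal S_1$. Suppose the rules in $\mathcal S_0$ are $q_s$-acceptant and substitutable, and those in $\mathcal S_1$ are consistent. Then some matching has defect zero at every program in $\mathcal S_0$, and total pairwise defect at most $5\sum_{s\in\mathcal S_1}m_sd_s$ on $\mathcal S_1$.*

When $\mathcal S_1$ is empty, this is the classical existence theorem for such rules.

## 5 Application: Teams and Balanced Cohorts

Many rules decide how many students of each type to admit, and then follow a ranking within each type. Call a rule *$k$-type ordered* if applicants fall into $k$ types, each with a fixed ranking, and the admitted applicants of each type are always the highest ranked ones in the pool. The numbers admitted may depend on the pool in any way.

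**Proposition 1.** *A $k$-type ordered, $d$-unstable rule has variability at most $2kd$. Hence a market of $N$ such rules, all consistent, has a matching with defect at most $4Nkd^2$.*

Consider a program that recruits teams of $g\ge2$ students with a prescribed composition of types. It admits as many complete teams as its pool and capacity allow, taking the best applicants of each type. It fills the remaining seats by the same merit ranking. This rule is consistent and $(2g-1)$-unstable (§A.8).

A market of such programs therefore has a matching with at most $4k(2g-1)^2$ wrong decisions per program on average. Programs may differ in their capacities, rankings, team compositions, and definitions of the types.

## 6 Conclusion

Instability and variability were introduced to describe when one program's decisions are hard to predict. For consistent rules, their product also determines the worst-case distance of a whole market from stability, up to logarithmic factors.

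Several questions remain. Our proof uses Brouwer's theorem and does not give an efficient algorithm. It bounds total defect, and we do not know whether every program can have a small defect at once. We also leave open whether the logarithms in Theorem 2 are needed, and whether Theorem 3 holds for the full defect.

## A Extended Theoretical Characterization and Proofs

Sections A.1–A.3 lead to Theorem 1, and §§A.4–A.6 lead to Theorem 2. The last two sections prove the remaining statements.

### A.1 One Program with a Random Pool

Let $Z$ contain each potential applicant $y$ independently with probability $a_y$. The following is a version of Talagrand's (1993) inequality with unequal biases, proved by the usual induction.

**Lemma A.1 (Isoperimetry).** *For a $\{0,1\}$-valued function $f$ of $Z$, let*
$$h(Z)=\sum_{y\notin Z}a_y\,\mathbf 1\{f(Z+y)\ne f(Z)\}.$$
*Then $\operatorname{Var}f\le\mathbb E\sqrt{h}$.*

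*Proof.* We induct on the number of potential applicants. The empty case is trivial.

Write $V(t)=t(1-t)$. Fix $y$ and put $p=a_y$. Let $f_0$ and $f_1$ be the restrictions of $f$ with $y$ absent and present. Let $t_0,t_1$ be their means, let $h_0,h_1$ be their versions of $h$, and put $\delta=|t_1-t_0|$. Convexity of the Euclidean norm and the induction hypothesis give
$$
\begin{aligned}
\mathbb E\sqrt h&=(1-p)\,\mathbb E\sqrt{h_0+p(f_1-f_0)^2}+p\,\mathbb E\sqrt{h_1}\\
&\ge(1-p)\sqrt{V(t_0)^2+p\delta^2}+pV(t_1).
\end{aligned}
$$
Since $\delta\le\max\{t_0,1-t_0\}$, we have $2V(t_0)+p\delta^2\le1$. Squaring then shows that $\sqrt{V(t_0)^2+p\delta^2}\ge V(t_0)+p\delta^2$. Hence
$$\mathbb E\sqrt h\ge(1-p)V(t_0)+pV(t_1)+p(1-p)\delta^2=\operatorname{Var}f.\qquad\square$$

**Lemma A.2 (Uncertainty at One Program).** *Let $\mathcal C$ be $d$-unstable with variability at most $m$, and put $\pi_x=\Pr[x\in\mathcal C(Z+x)]$. Then*
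$$\Big(\sum_x a_x\pi_x(1-\pi_x)\Big)^2\le md\sum_y a_y(1-a_y).$$
*If $\mathcal C$ is consistent, the right side can be replaced by $md\sum_y a_y(1-a_y)\pi_y$.*

*Intuition:* Instability bounds the total number of changes, and variability concentrates them on $m$ applicants. The square root in Lemma A.1 turns this concentration into a gain.

*Proof.* Apply Lemma A.1 to $f_x(Z)=\mathbf 1\{x\in\mathcal C(Z+x)\}$, and call the resulting function $h_x$. Neither $f_x$ nor $h_x$ depends on whether $x\in Z$. Therefore
$$\sum_x a_x\pi_x(1-\pi_x)\le\mathbb E\sum_{x\in Z}\sqrt{h_x(Z)}.$$
At most $m$ terms of the inner sum are nonzero. By Cauchy–Schwarz and Jensen, the square of the right side is at most
$$m\,\mathbb E\sum_{x\in Z}h_x(Z)=m\,\mathbb E\sum_{y\notin Z}a_y|\Delta(Z,y)|.$$
The first claim follows from $|\Delta(Z,y)|\le d$.

Under consistency, a rejected newcomer changes nothing, so $|\Delta(Z,y)|\le d f_y(Z)$. The second claim follows because $f_y(Z)$ is independent of whether $y\in Z$. $\square$

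### A.2 Self-Consistent Forecasts

Partition the programs into $\mathcal S_0$ and $\mathcal S_1$, where the rules in $\mathcal S_0$ are $q_s$-acceptant and substitutable. We allow $\mathcal S_0=\varnothing$.

A *forecast* assigns a number $\pi_e\in[0,1]$ to each pair $e=(x,s)$ in which $x$ lists $s\in\mathcal S_1$. Draw independent bits $\omega_e$ with means $\pi_e$, and run student-proposing deferred acceptance with the following rules.

- A program $s\in\mathcal S_1$ accepts a proposal from $x$ permanently if $\omega_{xs}=1$, and rejects it otherwise.
- A program $s\in\mathcal S_0$ holds its choice from all students who have proposed to it so far.

More proposals can only cause more rejections. The final set of proposals is thus the least set that contains all first choices and is closed under moving down a list after a rejection. In particular, it does not depend on the order of proposals.

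Let $\mu$ be the resulting matching. Let $I_{xs}$ indicate that $x$ proposes to $s$, which is equivalent to $x\in D_s(\mu)$. Put $a_e=\mathbb EI_e$. The bit $\omega_e$ is consulted only after proposal $e$ is made, so $I_e$ does not depend on $\omega_e$.

For $s\in\mathcal S_1$, let $Z_s$ be an auxiliary pool that contains each $x$ independently with probability $a_{xs}$. Call the forecast *self-consistent* if
$$\pi_{xs}=\Pr[x\in\mathcal C_s(Z_s+x)]\quad\text{for all pairs }(x,s).$$
The right side is a polynomial in $\pi$ with values in $[0,1]$. Brouwer's theorem therefore gives a self-consistent forecast.

**Lemma A.3 (Forecasts Are Nearly Certain).** *For a self-consistent forecast, let $U=\sum_e a_e\pi_e(1-\pi_e)$ and $\Gamma=\sum_{s\in\mathcal S_1}m_sd_s$.*

1. *If the rules in $\mathcal S_1$ are consistent, then $T:=\sum_e a_e(1-a_e)\pi_e\le U\le\Gamma$.*
2. *If $\mathcal S_0=\varnothing$ and lists have length at most $L$, then $U\le(L-1)\Gamma$.*

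*Proof.* Say that $e'$ *affects* $e$ if flipping $\omega_{e'}$ changes $I_e$. This event depends on neither $\omega_e$ nor $\omega_{e'}$. It requires $e'\neq e$ and $I_{e'}=1$. The Efron–Stein inequality gives
$$a_e(1-a_e)\le\sum_{e'}\pi_{e'}(1-\pi_{e'})\Pr[e'\text{ affects }e].\tag{1}$$

Suppose $I_{e'}=1$, where $e'=(y,s')$. We can obtain the run with $\omega_{e'}=0$ by first completing the run with $\omega_{e'}=1$, and then letting $y$ continue down her list.

At most one student is free at any time in this continuation. Indeed, a program in $\mathcal S_0$ never recalls a rejected student and never shrinks its class, so one proposal produces at most one new rejection. The continuation stops if it reaches a proposal $e$ with $\omega_e=1$. Thus $e'$ affects at most one pair with $\omega_e=1$, and
$$\sum_e\pi_e\Pr[e'\text{ affects }e]=\mathbb E\big|\{e:\omega_e=1,\ e'\text{ affects }e\}\big|\le a_{e'}.$$
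Multiplying (1) by $\pi_e$ and summing over $e$ gives $T\le U$.

Let $T_s$ be the part of $T$ belonging to program $s$. Self-consistency allows us to apply Lemma A.2 to each $Z_s$. With Cauchy–Schwarz, this gives
$$U\le\sum_{s\in\mathcal S_1}\sqrt{m_sd_sT_s}\le\sqrt{\Gamma T}\le\sqrt{\Gamma U}.$$
This proves the first claim.

If $\mathcal S_0=\varnothing$, a pair can affect only the at most $L-1$ later pairs of the same student. Summing (1) gives $\sum_e a_e(1-a_e)\le(L-1)U$. The general bound in Lemma A.2 then gives $U\le\sqrt{\Gamma(L-1)U}$. $\square$

### A.3 Proofs of Theorem 1 and Corollary 1

*Proof of Theorem 1.* Take $\mathcal S_0=\varnothing$ and a self-consistent forecast. Each student's proposals now depend only on her own bits, so $D_s(\mu)$ has the same law as $Z_s$.

Put $F_{xs}=\mathbf 1\{x\in\mathcal C_s(D_s(\mu)+x)\}$. This indicator depends only on the other students' bits and has mean $\pi_{xs}$. Hence $I_{xs}$, $\omega_{xs}$, and $F_{xs}$ are independent.

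Student $x$ contributes to the defect at $s$ exactly when $I_{xs}=1$ and $\omega_{xs}\ne F_{xs}$. This event has probability $2a_{xs}\pi_{xs}(1-\pi_{xs})$. The expected defect is therefore $2U$, and some outcome has defect at most $2U$. Lemma A.3 gives both bounds. $\square$

*Proof of Corollary 1.* Let $\mu$ have defect at most $E$, and put $K_s=\mathcal C_s(D_s(\mu))$. Remove every student who is matched under $\mu$ but lies in no $K_s$. There are at most $E$ such students.

Let $\nu$ assign each remaining student $x$ to her favorite program $s$ with $x\in K_s$, if there is one. Each remaining student weakly prefers $\nu$ to $\mu$. Thus $D_s(\nu)\subseteq D_s(\mu)$ and $\nu(s)=K_s\cap D_s(\nu)$. In particular, $\nu$ respects all capacities.

Of the programs that choose a given student, at most one is her match under $\mu$. It follows that $\sum_s|K_s\setminus\nu(s)|\le E$.

Pass from $D_s(\mu)$ to $D_s(\nu)$ in two stages. First delete the students outside $K_s$, which changes nothing by consistency. Then delete the members of $K_s\setminus\nu(s)$ one at a time. Each deletion changes at most $d_s$ other decisions. The defect of $\nu$ at $s$ is therefore at most $d_s|K_s\setminus\nu(s)|$. $\square$

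### A.4 Filling Capacity

Let $\mathcal B$ be a choice function that never selects more than $q$ applicants, and fix an order on applicants. Rank a pool $Z$ in two tiers, with $\mathcal B(Z)$ first, using the fixed order within each tier. The *$q$-filling* of $\mathcal B$ admits the first $\min\{q,|Z|\}$ applicants in this ranking.

**Lemma A.4 (Filling).** *Suppose $\mathcal B$ is consistent and $\kappa$-unstable, with variability at most $m_0$. Then its $q$-filling is consistent, $q$-acceptant, and $(2\kappa+1)$-unstable, with variability at most $m_0+2\kappa+2$.*

*Proof.* The filling is $q$-acceptant by definition. Rejected applicants lie outside $\mathcal B(Z)$. Deleting them preserves the tiers of the others, which proves consistency.

A newcomer is inserted into the ranking and causes at most $\kappa$ incumbents to change tier. The insertion changes at most one incumbent's decision, and each change of tier alters at most two decisions. This proves the instability bound.

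For a fixed pool, at most $m_0$ incumbents can change tier. Any other incumbent moves by at most $\kappa+1$ positions. Her decision can change only if she occupies one of the $2\kappa+2$ positions nearest the cutoff. $\square$

In our counterexamples, each program has $q$ *filler* students. They list only that program, are ignored by $\mathcal B$, and come first in the fixed order. They always belong to the program's demand. On every demand set, the filling thus admits any other student exactly when $\mathcal B$ does.

### A.5 Maps with Few Sensitive Outputs

Write $H$ for Hamming distance on $\{\pm1\}^n$. An output $i$ of a map $\phi:\{\pm1\}^n\to\{\pm1\}^n$ is *sensitive* at $v$ if $\phi_i(v')\ne\phi_i(v)$ for some $v'$ with $H(v,v')=1$.

**Theorem A.5.** *For all sufficiently large $n$, there are maps $\phi,\psi:\{\pm1\}^n\to\{\pm1\}^n$, each with at most $9\sqrt n\log^6n$ sensitive outputs at every point, such that*
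$$H(u,\phi(v))+H(v,\psi(u))\ge n/648\qquad\text{for all }u,v.$$

*Intuition:* For a Gaussian matrix $A$, the maps $\operatorname{sign}(Av)$ and $-\operatorname{sign}(A^\top u)$ are best responses in a zero-sum game with no approximate pure equilibrium. Up to logarithms, about $\sqrt n$ outputs are sensitive at a typical point. At some points, far more are sensitive. We cover those points by a few families of small, separated clusters. We then freeze the map on each cluster, and release different outputs at different distances from it.

Let $A$ be an $n\times n$ matrix of independent standard Gaussians. Throughout this section $n$ is sufficiently large. Set
$$\Lambda=\log n,\qquad R=\lceil\sqrt n\rceil,\qquad J=\lceil\log_2\Lambda\rceil,\qquad M=\Lambda^2\sqrt n.$$
For $0\le j\le J$, set
$$\sigma_j=\sqrt n\,(\Lambda/\sqrt n)^{2^{-j}},\qquad M_j=8^{J-j}M,\qquad N_j(v)=|\{i:|(Av)_i|\le\sigma_j\}|.$$
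The scales $\sigma_j$ increase, with $\sigma_0=\Lambda$ and $\sigma_{j+1}^2=\sqrt n\,\sigma_j$. Also $\sigma_J\ge e^{-1/2}\sqrt n$, so $M_J\sigma_J>n$.

For $j<J$, define
$$B_j=\{v:N_j(v)\ge M_j\sigma_j\ \text{ and }\ N_{j+1}(v)<M_{j+1}\sigma_{j+1}\}.$$
Since $N_J(v)<M_J\sigma_J$ always holds, we have
$$v\notin\bigcup_jB_j\quad\Longrightarrow\quad N_0(v)<M_0\sigma_0\le8\Lambda^6\sqrt n.\tag{2}$$

**Lemma A.6 (Conditional Rarity).** *Let $W\subseteq\mathbb R^n$ be a fixed subspace, and let $v$ have Euclidean distance at least $\sigma_{j+1}$ from $W$. Conditional on the restriction of $A$ to $W$,*
$$\Pr[v\in B_j]\le e^{-M\sigma_j/6}.$$

*Proof.* Conditionally, the coordinates of $Av$ are independent Gaussians with arbitrary means and a common standard deviation $\tau\ge\sigma_{j+1}$.

Consider a coordinate with mean $\beta$. As a function of $t$, its probability of lying in $[-t,t]$ is proportional to
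$$\int_0^t\cosh(\beta z/\tau^2)\,e^{-z^2/(2\tau^2)}\,dz.$$
The first factor is nondecreasing, and the second lies in $[e^{-1/2},1]$ for $z\le\tau$. The conditional means $\lambda$ of $N_j(v)$ and $\lambda'$ of $N_{j+1}(v)$ therefore satisfy
$$\lambda'/\sigma_{j+1}\ge e^{-1/2}\lambda/\sigma_j.$$

If $\lambda\le M_j\sigma_j/2$, the upper Chernoff bound gives $\Pr[N_j(v)\ge M_j\sigma_j]\le e^{-M_j\sigma_j/6}$.

Otherwise $\lambda'\ge2M_{j+1}\sigma_{j+1}$. The lower Chernoff bound then gives $\Pr[N_{j+1}(v)<M_{j+1}\sigma_{j+1}]\le e^{-M_{j+1}\sigma_{j+1}/4}$. Both bounds are at most $e^{-M\sigma_j/6}$. $\square$

Join two points of $B_j$ when their Hamming distance is at most $3R$. Call the connected components of this graph *clusters*.

**Lemma A.7 (Small Clusters).** *With probability $1-o(1)$, every cluster of every $B_j$ has Hamming diameter at most $30n/\Lambda^2$.*

*Intuition:* A long path must repeatedly escape from the span of points already selected on it. There are too few possible escapes to offset the small probability in Lemma A.6.

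*Proof.* Fix $j$. We may assume $M\sigma_j\le n$, since otherwise $B_j$ is empty. Put
$$w=\sigma_{j+1}^2=M\sigma_j/\Lambda^2,\qquad t=\lceil12n/(M\sigma_j)\rceil.$$
Then $\Lambda\sqrt n\le w\le n/\Lambda^2$. We also have $3R\le w$, $t\le w$, and $tw\le13n/\Lambda^2$.

Suppose a cluster has larger diameter than claimed. Take a path in it from a point $v_0$, stopped at the first point $v^*$ with $H(v^*,v_0)>30n/\Lambda^2$. Every point of this path is within Hamming distance $n/2$ of $v_0$.

*Selecting points.* We choose $v_1,\dots,v_t$ on the path. Given $v_0,\dots,v_{i-1}$, let $W_i$ be their span. Let $E_i$ be the set of coordinates on which at least one of them differs from $v_0$. We maintain the bound $|E_i|\le2(i-1)w\le26n/\Lambda^2$.

Consider a path point $v$ within Euclidean distance $\sqrt w$ of $W_i$, and let $z$ be its projection onto $W_i$. Each coordinate on which $v$ differs from $\operatorname{sign}z\in\{-1,0,1\}^n$ contributes at least 1 to $\|v-z\|_2^2$. There are thus at most $w$ such coordinates.

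Outside $E_i$, the vector $z$ is a scalar multiple of $v_0$. The scalar is positive, because $v$ agrees with $v_0$ on at least $n/2-|E_i|>w$ of these coordinates. Hence $v$ differs from $v_0$ on at most $w$ coordinates outside $E_i$. In particular, $H(v,v_0)\le27n/\Lambda^2$, so $v\neq v^*$.

We can therefore let $v_i$ be the first path point at Euclidean distance greater than $\sqrt w$ from $W_i$. It is not $v_0$, and the previous two paragraphs apply to its predecessor. Since $3R\le w$, the point $v_i$ differs from $v_0$ on at most $2w$ coordinates outside $E_i$. This maintains the bound on $|E_{i+1}|$. Moreover:

- **(a)** $v_i$ has Euclidean distance greater than $\sigma_{j+1}$ from $W_i$;
- **(b)** $v_i$ differs in at most $2w$ coordinates from the sign pattern of some vector in $W_i$.

*Counting sequences.* Conditions (a) and (b) do not involve $A$. A subspace of dimension $i$ has at most $\sum_{l\le i}2^l\binom nl\le(2n+1)^i$ sign patterns, by the standard count of faces in a hyperplane arrangement. Given the earlier points, (b) therefore leaves at most
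$$(2n+1)^{t+2w}\le(2n+1)^{3w}\le e^{\Lambda^2w/12}=e^{M\sigma_j/12}$$
choices for $v_i$.

Fix a sequence satisfying (a). Whether $v_0,\dots,v_{i-1}$ lie in $B_j$ is determined by the restriction of $A$ to $W_i$. By Lemma A.6, the probability that $v_1,\dots,v_t$ all lie in $B_j$ is at most $e^{-tM\sigma_j/6}$.

A union bound over $v_0$ and the sequence gives probability at most $2^ne^{-tM\sigma_j/12}\le(2/e)^n$. Summing over the $J$ values of $j$ completes the proof. $\square$

*Proof of Theorem A.5.* With probability $1-o(1)$,
$$\max_{i,l}|A_{il}|\le\Lambda/2,\qquad\|A\|_{\mathrm{op}}\le3\sqrt n,\qquad\min_{v\in\{\pm1\}^n}\|Av\|_1\ge n^{3/2}/5.\tag{3}$$
The first bound follows from Gaussian tails. The second is the standard operator norm bound, which fails with probability at most $e^{-n/2}$ (Davidson and Szarek 2001).

For the third, $Av/\sqrt n$ is a standard Gaussian vector. Bounding its density by its maximum shows that its $\ell_1$ norm is at most $n/5$ with probability at most
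$$(2\pi)^{-n/2}\,(2n/5)^n/n!\le0.44^n.$$
A union bound over the $2^n$ points gives the claim.

Fix $A$ so that (3) and the conclusion of Lemma A.7 hold for both $A$ and $-A^\top$. We may also assume that no coordinate of $Av$ or $A^\top v$ vanishes at a point of the cube.

*Construction.* Choose one point in each cluster as its *anchor*. Let $\delta_j(v)$ be the Hamming distance from $v$ to $B_j$, taken to be infinite if $B_j$ is empty.

If $\delta_j(v)\le R$, all points of $B_j$ within distance $R$ of $v$ lie in one cluster. Let $\alpha_j(v)$ be its anchor. Then $H(v,\alpha_j(v))\le31n/\Lambda^2$. Neighboring points at which $\alpha_j$ is defined have the same anchor, since $2R+1\le3R$.

Give each output $i$ a radius $\rho_i\in\{1,\dots,R\}$, using each radius at most $R$ times. Define
$$
\phi_i(v)=\begin{cases}
\operatorname{sign}(A\alpha_j(v))_i&\text{if }j\text{ is the least index with }\delta_j(v)\le\rho_i,\\
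\operatorname{sign}(Av)_i&\text{if there is no such index.}
\end{cases}
$$

*Sensitive outputs.* Fix $v$. At most $3RJ$ outputs $i$ have $|\delta_j(v)-\rho_i|\le1$ for some $j$. For any other output, each test $\delta_j\le\rho_i$ has the same result at $v$ and at all its neighbors.

If some test succeeds, that output is not sensitive. If none succeeds, then $v$ lies in no $B_j$, and the output can be sensitive only if $|(Av)_i|\le\Lambda=\sigma_0$. By (2), the number of sensitive outputs is at most
$$3RJ+8\Lambda^6\sqrt n\le9\Lambda^6\sqrt n.$$

*No approximate fixed point.* If $(A\alpha_j(v))_i$ and $(Av)_i$ have opposite signs, then $|(Av)_i|\le|(A(v-\alpha_j(v)))_i|$. By (3),
$$\|A(v-\alpha_j(v))\|_1\le\sqrt n\cdot3\sqrt n\cdot2\sqrt{31n}/\Lambda\le34n^{3/2}/\Lambda.$$
At most $J$ anchors are used at $v$. Therefore
$$\langle\phi(v),Av\rangle\ge\|Av\|_1-68Jn^{3/2}/\Lambda\ge n^{3/2}/6.$$

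Construct $\psi$ in the same way from $-A^\top$. Add the two inequalities and use $\langle u,Av\rangle=\langle v,A^\top u\rangle$ to obtain
$$\frac{n^{3/2}}3\le\langle\phi(v)-u,Av\rangle+\langle\psi(u)-v,-A^\top u\rangle.$$
Both $Av$ and $A^\top u$ have Euclidean norm at most $3n$. The right side is thus at most
$$6n\Big(\sqrt{H(u,\phi(v))}+\sqrt{H(v,\psi(u))}\Big).$$
By Cauchy–Schwarz, $H(u,\phi(v))+H(v,\psi(u))\ge n/648$. $\square$

### A.6 Proof of Theorem 2

Put $\kappa=\lfloor(d-1)/2\rfloor$ and $b=\lfloor(m-2\kappa-2)/\kappa\rfloor$. The assumptions on $d$ and $m$ give $\kappa\ge d/4$ and $b\ge m/(3d)$.

If $d$ exceeds a large absolute constant, take $n=\lfloor c_0d^2/\log^{12}d\rfloor$, where $c_0>0$ is small enough that $9\sqrt n\log^6n\le\kappa$. Use the maps from Theorem A.5. For smaller $d$, take $n=1$, $\phi(v)=v$, and $\psi(u)=-u$.

In both cases $n=\Omega(d^2/\log^{12}d)$, each map has at most $\kappa$ sensitive outputs at every point, and the displayed inequality of Theorem A.5 holds.

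*The market.* There are two programs $P$ and $Q$, each with capacity $q=2bn$ and $q$ fillers. For each block $l\le b$ and each $i\le n$, student $x_{li}$ lists $P$ and then $Q$, while student $y_{li}$ lists $Q$ and then $P$.

Given a pool, program $P$ forms vectors $v^l\in\{\pm1\}^n$, with $v^l_i=1$ exactly when $y_{li}$ is present. Its base rule selects every $y_{li}$ that is present. It selects a present $x_{li}$ exactly when $\phi_i(v^l)=-1$.

Program $Q$ is symmetric. It records the presence of the students $x_{li}$ in vectors $u^l$ and selects all of them. It selects a present $y_{li}$ exactly when $\psi_i(u^l)=-1$.

Each base rule is influenced only by students whom it always selects, so it is consistent. A newcomer changes at most one coordinate in one block. Each base rule is therefore $\kappa$-unstable, with variability at most $b\kappa$.

The programs use the $q$-fillings of these rules. By Lemma A.4, the fillings are consistent, $q$-acceptant, and $d$-unstable, with variability at most $b\kappa+2\kappa+2\le m$.

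*The defect.* Fix any matching $\mu$, and compute $u^l$ and $v^l$ from its demand sets. Then $u^l_i=-1$ exactly when $\mu(x_{li})=P$. Student $x_{li}$ always demands $P$, so she contributes to its defect exactly when $u^l_i\ne\phi_i(v^l)$.

Likewise, $y_{li}$ contributes to the defect at $Q$ exactly when $v^l_i\ne\psi_i(u^l)$. The total defect is thus at least
$$\frac{bn}{648}=\frac q{1296}=\Omega\!\left(\frac{md}{\log^{12}d}\right).\qquad\square$$

### A.7 Proof of Theorem 3

Use the construction of §A.2 with the given partition and a self-consistent forecast. Each $s\in\mathcal S_0$ ends up holding $\mathcal C_s(D_s(\mu))$, so its defect is zero.

For $s\in\mathcal S_1$, draw $Z_s$ independently of $\omega$, and put $K_s=\mathcal C_s(Z_s)$. Consistency gives $\mathcal C_s(K_s)=K_s$.

Fix $e=(x,s)$. The events $x\in K_s$ and $x\in\mu(s)$ are independent, and each has probability $a_e\pi_e$. Hence
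$$\Pr[x\in K_s\triangle\mu(s)]=2a_e\pi_e(1-a_e\pi_e)\le2a_e\pi_e\big((1-a_e)+(1-\pi_e)\big).$$

By consistency, $x\notin\mathcal C_s(Z_s+x)$ implies $x\notin\mathcal C_s(K_s+x)$. The event $x\in\mathcal C_s(K_s+x)$ therefore has probability at most $\pi_e$. It is independent of the event $x\in D_s(\mu)\setminus\mu(s)$, which has probability $a_e(1-\pi_e)$.

Summing over $e$ shows that the expected total pairwise defect is at most $2T+3U$. By Lemma A.3, this is at most $5\sum_{s\in\mathcal S_1}m_sd_s$. Some outcome attains the bound. $\square$

### A.8 Proof of Proposition 1 and Examples

*Proof of Proposition 1.* Fix a pool. Within each type, the admitted incumbents form an initial segment of the ranking, both before and after a newcomer arrives. The two segments differ by at most $d$ applicants. Only the $d$ applicants on either side of the original cutoff can therefore be affected. Summing over types gives variability at most $2kd$, and Theorem 1 gives the defect bound. $\square$

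**Team rules.** Let $\mathcal B$ select the complete teams described in §5. Deleting unselected applicants changes neither the number of teams nor their members, so $\mathcal B$ is consistent.

If a newcomer completes another team, she is selected together with $g-1$ more incumbents. Otherwise she displaces at most one incumbent. Thus $\mathcal B$ is $(g-1)$-unstable.

The program uses the filling of $\mathcal B$ by merit. This rule is $k$-type ordered, and by Lemma A.4 it is consistent and $(2g-1)$-unstable.

**Example 1 (Changes in Both Directions Must Be Counted).** Index three programs by $j\in\mathbb Z_3$. For $i\le b$, student $x_{i,j}$ lists program $j$ and then program $j-1$. The base rule of program $j$ selects $x_{i,j}$ and $x_{i,j+1}$ exactly when both are present. Use its filling with capacity $q=2b$, together with fillers. By Lemma A.4, this rule is consistent and 3-unstable.

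An arrival pushes any incumbent down by at most two positions in the two-tier ranking. A departure raises any incumbent by at most two positions. In a given pool, at most two students can thus be displaced by an arrival, and at most two can be admitted after a departure.

The decision on $x_{i,j}$ at program $j$ agrees with a matching exactly when one, but not both, of $x_{i,j}$ and $x_{i,j+1}$ receives her first choice. This cannot hold for all three values of $j$. Every matching therefore has defect at least $b=q/2$.
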